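# THE COST OF CLOSING THE WOLFE DUALITY GAP WITHOUT A CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Mangasarian showed that a differentiable convex program with a feasible point that is interior to the constraints of the Wolfe dual has a bounded solution and no duality gap. We prove a quantitative form of this theorem, on a closed convex cone and with no constraint qualification. From the given point we construct an ε-feasible primal point and an exactly feasible Wolfe dual point such that the primal objective exceeds the dual objective by at most ε. If the gradients have a known Lipschitz constant, this takes $O(\varepsilon^{-1/2}\,\tau\log\tau)$ evaluations of the data, where τ is of order $\log\log\log(1/\varepsilon)$. Auxiliary problems built from linearizations are assumed to be solved exactly. The best earlier multiplier-free bounds known to us have $\log(1/\varepsilon)$ in place of $\tau\log\tau$. We also show that the extra factor cannot be removed: on the second-order cone in high dimension, every deterministic method needs at least a constant times $\varepsilon^{-1/2}\tau^{1/4}$ evaluations in the worst case.

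AMS (MOS) Classification: 90C25, 90C46, 90C60

Key Words: Penalty functions, convex programming, Wolfe duality, level methods, lower complexity bounds

## 1. Introduction

Our subject is the convex program

$$(1.1)\qquad f^*:=\inf_{x\in X}f(x),\qquad X:=\{x\mid x\in C,\ g(x)\le 0\}$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are differentiable and convex and $C$ is a closed convex cone with dual cone $C^*$. With $L(x,u):=f(x)+ug(x)$, its Wolfe dual is

$$(1.2)\qquad \sup_{(x,u)\in Z}W(x,u):=L(x,u)-x\nabla_xL(x,u),\qquad Z:=\{(x,u)\mid u\ge0,\ \nabla_xL(x,u)\in C^*\}$$

Weak duality follows from the gradient inequality

$$(1.3)\qquad L(w,u)\ge W(x,u)+w\nabla_xL(x,u)\qquad(u\ge0)$$

Suppose that we are given a primal feasible point and an interior dual point, so that for some $\mu>0$

$$(1.4)\qquad x^0\in X,\quad \hat u\ge0,\quad \hat v:=\nabla_xL(\hat x,\hat u),\quad \hat vw\ge\mu\|w\|\ \text{ for all } w\in C$$

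Put $\Delta:=f(x^0)-W(\hat x,\hat u)$ and $R:=\Delta/\mu$. We assume $\Delta>0$, since otherwise both points are optimal. For $C=R^n_+$, $x^0=\hat x$ and $\mu=\min_j\hat v_j$, Mangasarian [11, Theorem 3.1], building on [12], proved that (1.1) has a solution with $\|\bar x\|_1\le R$ and that (1.2) has the value $f^*$. He also proved [11, Theorem 2.3] that two exterior penalty minimizations, carried out exactly, give a point that is feasible to a prescribed tolerance and has objective value at most $f^*$. Neither theorem says how much information about $f$ and $g$ is needed to close the gap to within ε. The difficulty is that (1.4) does not provide a Lagrange multiplier.

For data with Lipschitz gradients the following is known. The penalty parameter of [11] is of order $1/\varepsilon$, and the standard estimate for an accelerated method on the resulting problem is $O(1/\varepsilon)$ evaluations. Zhang and Lan [17] obtain the unconstrained rate $O(\varepsilon^{-1/2})$, with a constant that depends on an optimal multiplier. Without a multiplier, classical multiplier methods can be slow [10], and explicit error bounds call for special data such as polynomials [15]. Level methods [9,14,2] need no multiplier, because they search for $f^*$ through a sequence of minimax problems. With acceleration they need $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ evaluations; see [16] and, for refinements, [4]. This is the best multiplier-free bound that we know, and it left open whether $O(\varepsilon^{-1/2})$ is possible.

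Theorem 3.1 replaces the logarithm by $\tau\log\tau$, where τ is a triple logarithm. It also produces a single exactly feasible point of (1.2), with explicit bounds on both its components. The usual accuracy certificates [13] instead combine linearizations taken at many points. The theorem applies to all differentiable convex data that satisfy (1.4), and Mangasarian's theorem is its limit as $\varepsilon\to0$ (Corollary 3.2). Theorem 4.2 shows that deterministic methods cannot attain $O(\varepsilon^{-1/2})$, and that a factor $\tau^{1/4}$ is unavoidable when $C$ is the second-order cone. The best power of τ is not determined here.

The tools are collected in Section 2. Proposition 2.1 is a penalty form of the accelerated level step of Lan [7], with the inexact smoothness of [5]. Searching over a logarithmic grid is also a familiar device, for example in [3]. The new ingredients are the search of Theorem 2.3, which reuses unfinished work from other levels, and the opposing strategy of Proposition 4.1.

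A word on notation and on the model of computation. Juxtaposition of vectors is the scalar product, $\|\cdot\|$ is the 2-norm, $e$ is a vector of ones and $a_+:=\max\{a,0\}$. From here on, constants implied by $O(\cdot)$ are absolute. We write

$$p:=\hat v/\mu,\qquad U:=1+\|\hat u\|_1,\qquad S(\rho):=\{w\in C\mid pw\le\rho\}$$

Thus $\|w\|\le pw$ on $C$, the set $S(\rho)$ is compact, and $x^0\in S(R)$ by (1.3). An *evaluation* returns $f$, $g$ and their gradients at one point. Only evaluations are counted. For a given $\varepsilon>0$, we let $M>0$ be a known number such that

$$(1.5)\qquad \|\nabla h(x)-\nabla h(y)\|\le M\|x-y\|+c_0\varepsilon/R\quad\text{for } x,y\in S(70R),\ h\in\{f,g_1,\dots,g_m\}$$

Here $c_0:=1/(128c_1)$, and $c_1\ge1$ is the absolute constant of Theorem A.1. Such an $M$ exists for every ε, because the gradient of a differentiable convex function is uniformly continuous on compact sets. For Lipschitz gradients one $M$ serves for all ε.

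## 2. Some Properties of Linearized Penalty Steps

Throughout this section (1.4) and (1.5) hold, $0<\varepsilon\le\Delta/U$ and $\kappa:=\varepsilon/8$. For a real *level* $t$ define

$$\phi(w,t):=(f(w)-t,\ g(w)),\qquad F(w,t):=\max_{0\le i\le m}\phi_i(w,t),\qquad \hat\lambda:=(1,\hat u)$$

For $w\in C$ and $t\le f(x^0)$, (1.3) and $\kappa U\le\Delta$ give

$$(2.1)\qquad \hat\lambda\phi(w,t)\ge W(\hat x,\hat u)-t+\mu\,pw\ge\mu(pw-R)$$

$$(2.2)\qquad \hat\lambda(\phi(w,t)-\kappa e)\ge\mu(pw-2R)$$

We call $t$ *certified* if we possess a vector λ with

$$(2.3)\qquad \lambda\in R_+^{m+1},\quad e\lambda=1,\quad \lambda\phi(w,t)\ge\kappa\ \text{ for all } w\in C$$

Taking $w\in X$ shows that a certified level is at most $f^*$.

Fix $H\ge\varepsilon$ and put $N:=\lceil4\sqrt{MR^2/H}\,\rceil$. We keep track of partial progress by two kinds of records, each with a nonnegative integer score. A *primal record of score $a$ at $t$* is a point $x\in S(2R)$ with

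$$(2.4)\qquad F(x,t)\le H_a:=H\max\{\tfrac12,\ 1-\tfrac{a}{4N}\}$$

A *dual record of score $b$ at $t$* is a pair $z\in S(2R)$, $\lambda\in R^{m+1}_+$ with

$$(2.5)\qquad \lambda(\phi(w,t)-\kappa e)+\tfrac12\|w\|^2\ge bR^2/N+\tfrac12\|w-z\|^2\quad\text{for all } w\in C$$

A primal record remains valid at higher levels, and a dual record remains valid at lower levels. The pair $(0,0)$ is a dual record of score 0 at every level.

**2.1 Proposition** Given a primal and a dual record at $t\le f(x^0)$, one evaluation suffices to replace one of them by a record whose score is larger by one.

**Proof** Let $\theta:=1/N$, and let $\ell$ be the linearization of $\phi(\cdot,t)$ at $(1-\theta)x+\theta z$. Let $z^+$ be the solution and π the value of the exterior penalty problem

$$(2.6)\qquad \min_{w\in S(2R)}\ \tfrac12\|w-z\|^2+\frac NM\max_i(\ell_i(w)-\kappa)_+$$

Suppose first that $\pi\le R^2/N$, and put $x^+:=(1-\theta)x+\theta z^+$. For every $i$,

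$$\phi_i(x^+,t)\le\ell_i(x^+)+\tfrac M2\theta^2\|z^+-z\|^2+\theta\varepsilon/16\qquad\text{(By (1.5) and }\|z^+-z\|\le4R)$$

$$\le(1-\theta)H_a+\theta\kappa+M\theta^2\pi+\theta\varepsilon/16\qquad\text{(By }\ell(x)\le\phi(x,t)\text{ and (2.6))}$$

$$\le(1-\theta)H_a+\theta H/4\qquad\text{(By }\varepsilon\le H\text{ and } MR^2/N^2\le H/16)$$

Since $H_a\ge H/2$, the last expression is at most $H_a-H/(4N)\le H_{a+1}$. So $x^+$ has score $a+1$.

Suppose next that $\pi>R^2/N$. The origin satisfies $pw<2R$, so (2.6) has multipliers $\nu\in R^{m+1}_+$ and $\gamma\ge0$. The corresponding Lagrangian is strongly convex and has its minimum π over $C$ at $z^+$. Hence

$$\tfrac12\|w-z\|^2+\nu(\ell(w)-\kappa e)+\gamma(pw-2R)\ge\pi+\tfrac12\|w-z^+\|^2\quad\text{for all } w\in C$$

Add this to (2.5), and use $\ell\le\phi(\cdot,t)$ and (2.2). It follows that $(z^+,\ \lambda+\nu+(\gamma/\mu)\hat\lambda)$ has score $b+1$. □

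We refer to this operation as a *step*. A score of $2N$ of either kind is decisive.

**2.2 Proposition** A primal record of score at least $2N$ at $t$ satisfies $F(x,t)\le H/2$. A dual record of score at least $2N$ at $t\le f(x^0)$ certifies $t$.

**Proof** The first assertion is (2.4). For the second, (2.5) at $w=0$ shows that $\lambda\ne0$. For $w\in C$ it gives

$$\lambda(\phi(w,t)-\kappa e)\ge2R^2+\tfrac12\|z\|^2-zw\ge\|z\|(2R-pw)$$

By (2.2), the vector $\lambda':=\lambda+(\|z\|/\mu)\hat\lambda$ satisfies $\lambda'(\phi(w,t)-\kappa e)\ge0$ on $C$. So $\lambda'/e\lambda'$ satisfies (2.3). □

One level can therefore be decided in $4N$ steps, and bisection decides $k$ levels in about $4N\log_2k$ steps. The next theorem reduces the factor $\log k$ to little more than $\log\log k$.

**2.3 Theorem** Let $t_1<\dots<t_k\le f(x^0)$, and let a primal record of score 0 at $t_1$ be given. Put $K:=1+\log_{3/2}k$ and $J:=\lceil\log_2 5K\rceil$. Then $O((N+K)J\log J)$ steps provide, at every $t_s$, a primal or a dual record of score at least $2N$.

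**Proof** Let $q:=\lceil N/K\rceil$. A *block* is a nonempty interval $I$ of $\{1,\dots,k\}$, together with a primal and a dual record that are valid at $t_s$ for all $s\in I$. If their scores are $a$ and $b$, the *merit* of the block is

$$(2.7)\qquad a+b+q\log_{3/2}(k/|I|)$$

For $s,s+1\in I$, a *cut of depth $D$ at $s$* consists of $2D$ steps at $t_s$, started from copies of the records of the block. One of the two scores rises by at least $D$.

- If it is the dual score, the new dual record and the old primal record form a block on $\{i\in I\mid i\le s\}$.
- Otherwise the new primal record and the old dual record form a block on $\{i\in I\mid i>s\}$.

So a cut raises the merit by at least $D$ on one side of $s$.

We construct procedures $\mathcal P_j$ that partition any block into at most $2j+2$ blocks, each with a merit larger by at least $2^jq$.

If $|I|=1$, then $\mathcal P_0$ takes $q$ steps. Otherwise it makes a cut of depth $q$ in the middle of $I$. One side gains $q$ from the cut. The other side keeps the old records and has at most $\frac23|I|$ elements, so it gains $q$ from the last term of (2.7).

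For $j\ge1$, $\mathcal P_j$ proceeds as follows.

(a) Apply $\mathcal P_{j-1}$. This gives at most $2j$ blocks, each with a gain of at least $2^{j-1}q$.

(b) Bisect this list of blocks by cuts of depth $2^jq$ in the *original* block, placed at boundaries between members of the list. After each cut, strike out the members on the side that gained. After at most $\lceil\log_22j\rceil$ cuts one member remains. The indices below it, if any, form a single block with a gain of at least $2^jq$, supplied by the last cut that gained on its lower side. The same holds for the indices above it.

(c) Apply $\mathcal P_{j-1}$ to the remaining member, with the records that it received in (a).

The result has at most $2j+2$ blocks, all with the required gain. The number $T_j$ of steps satisfies

$$T_0\le2q,\qquad T_j\le2T_{j-1}+2^{j+1}q\lceil\log_22j\rceil$$

Hence $T_J=O(2^JqJ\log J)=O((N+K)J\log J)$.

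Apply $\mathcal P_J$ to $\{1,\dots,k\}$ with records of score 0. Every resulting block has merit at least $5Kq\ge4N+Kq$. The last term of (2.7) is at most $Kq$. So $a+b\ge4N$ in every block, and one of its scores is at least $2N$. □

## 3. Bounds, Existence and Cost for Dual Convex Programs

We now close the gap between (1.1) and (1.2). Theorem 2.3 will supply the primal point and a certified level. The certificate is then converted into a point of $Z$.

**3.1 Theorem** (Primal feasibility & Wolfe dual interiority ⟹ Bounded primal and dual points with gap ε, at the accelerated rate up to a triple-logarithmic factor) Let $f$ and $g$ be differentiable and convex on $R^n$, let (1.4) hold, let $0<\varepsilon\le\Delta/U$, and let $M$ satisfy (1.5). Put

$$\tau:=1+\log_2\log_2\log_2(16\Delta/\varepsilon)$$

Then

$$(3.1)\qquad O\Big(\sqrt{MR^2/\varepsilon}\ \,\tau\log\tau+\log^2(2\Delta/\varepsilon)\Big)$$

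evaluations suffice for a deterministic method to find $\tilde x\in C$ and $(x,u)\in Z$ such that

$$(3.2)\qquad g(\tilde x)\le\varepsilon e,\qquad f(\tilde x)\le W(x,u)+\varepsilon\le f^*+\varepsilon$$

$$(3.3)\qquad \hat v\tilde x\le\Delta+U\varepsilon,\qquad x\in S(66R),\qquad \|u\|_1\le\|\hat u\|_1+16\Delta/\varepsilon$$

**Proof** We may assume $M\ge\varepsilon/R^2$, since raising $M$ to this value does not change the order of (3.1). We work in stages and maintain

$$(3.4)\qquad \tilde x\in S(2R),\qquad t\text{ certified},\qquad F(\tilde x,t)\le H,\qquad t\ge f(x^0)-2\Delta$$

At the start take $\tilde x=x^0$, $t=W(\hat x,\hat u)-\kappa U$ and $H=2\Delta$. By (2.1), $\hat\lambda/U$ certifies this level.

While $H>\varepsilon$, define

$$t_s:=t+(2^s-1)H/4,\qquad s=0,1,\dots$$

and let $k$ be the largest index with $t_k\le f(x^0)$. Then $k\le\log_2(16\Delta/\varepsilon)$. If $k\ge1$, apply Theorem 2.3 with $\tilde x$ as the primal record of score 0. Let $s$ be the largest index that receives a dual record of score at least $2N$, and let $s=0$ if there is none.

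By Proposition 2.2 and (3.4), $t_s$ is certified. We also have a point $x'\in S(2R)$ with $F(x',t_{s+1})\le H/2$. It is the primal record at $t_{s+1}$ if $s<k$, and it is $x^0$ if $s=k$. Now $F$ is jointly convex and $(t+t_{s+1})/2=t_s+H/8$. Therefore

$$F\Big(\frac{\tilde x+x'}2,\ t_s\Big)\le\frac12F(\tilde x,t)+\frac12F(x',t_{s+1})+\frac H8\le\frac78H$$

So (3.4) holds again with $(\tilde x+x')/2$, $t_s$ and $7H/8$ in place of $\tilde x$, $t$ and $H$.

In each stage $J=O(\tau)$ and $KJ\log J=O(\log(2\Delta/\varepsilon))$. A stage thus costs

$$O\big(\sqrt{MR^2/H}\ \tau\log\tau+\log(2\Delta/\varepsilon)\big)$$

evaluations. The values of $H$ decrease geometrically, so the total is bounded by (3.1). At the end $F(\tilde x,t)\le\varepsilon$, and we hold a vector λ satisfying (2.3). By (2.1), $\hat v\tilde x-\Delta\le\hat\lambda\phi(\tilde x,t)\le U\varepsilon$. This is the first bound in (3.3).

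It remains to find $(x,u)\in Z$ with $W(x,u)\ge t$. Put

$$\beta:=\frac{\varepsilon}{16\Delta},\qquad\eta:=\frac{\varepsilon}{32R},\qquad\lambda^*:=\lambda+\beta\hat\lambda,\qquad\psi(w):=\lambda^*\phi(w,t)-\eta\,pw$$

Then $\beta\mu=2\eta$ and $e\lambda^*\le17/16$. From (2.1) and (2.3),

$$(3.5)\qquad \psi(w)\ge\frac{\varepsilon}{16}+\eta\,pw\ \text{ for } w\in C,\qquad\psi(\tilde x)\le\frac{17}{16}\varepsilon$$

Apply Theorem A.1 to ψ on $S(70R)$, with $2M$, $2c_0\varepsilon/R$ and $140R$ as its constants $M$, δ and $D$. In $O(\sqrt{MR^2/\varepsilon})$ evaluations it gives a point $x\in S(70R)$ for which there is a vector ξ, with $\|\xi\|\le\eta/2$, such that $\xi-\nabla\psi(x)$ is normal to $S(70R)$ at $x$. By convexity and (3.5),

$$\frac{\varepsilon}{16}+\eta\,px\le\psi(x)\le\psi(\tilde x)+\xi(x-\tilde x)\le\frac{17}{16}\varepsilon+\frac\eta2(px+2R)$$

Hence $px\le66R$. The constraint $pw\le70R$ is therefore inactive at $x$, and

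$$(3.6)\qquad \nabla\psi(x)-\xi\in C^*,\qquad x(\nabla\psi(x)-\xi)=0$$

Let $u:=(\lambda_1^*,\dots,\lambda_m^*)/\lambda_0^*$. Since $\lambda_0^*\ge\beta$, we have $\|u\|_1\le\|\hat u\|_1+1/\beta$, which completes (3.3). Also $\xi+\eta p\in C^*$, because $\|\xi\|\le\eta$. So (3.5) and (3.6) give

$$\lambda_0^*\nabla_xL(x,u)=(\nabla\psi(x)-\xi)+(\xi+\eta p)\in C^*$$

$$\lambda_0^*(W(x,u)-t)=\psi(x)-x\nabla\psi(x)=\psi(x)-x\xi\ge\varepsilon/16$$

Thus $(x,u)\in Z$ and $W(x,u)>t$. Together with $F(\tilde x,t)\le\varepsilon$ and weak duality, this proves (3.2). □

**3.2 Corollary** Let $f$ and $g$ be differentiable and convex on $R^n$, and let (1.4) hold. Then (1.1) has a solution $\bar x$ with $\hat v\bar x\le\Delta$, and $f(\bar x)=\sup_ZW$.

**Proof** A number $M$ satisfying (1.5) exists for every ε, so Theorem 3.1 applies for all small ε. By (3.3) the points $\tilde x$ have an accumulation point $\bar x$ as $\varepsilon\to0$, and $\hat v\bar x\le\Delta$. By (3.2), $\bar x\in X$ and $f(\bar x)\le\sup_ZW\le f^*$. □

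**3.3 Remark** For $C=R^n_+$ and $x^0=\hat x$ we have $\Delta=-\hat ug(\hat x)+\hat x\nabla_xL(\hat x,\hat u)$, so Corollary 3.2 contains [11, Theorem 3.1]. In this case all the auxiliary problems are convex quadratic programs. Also, (3.2) gives the conclusion of [11, Theorem 2.3] for the penalty $Q(x)=\max_i g_i(x)_+$, up to ε in the objective, without any exact minimization of $f$ or $g$.

## 4. A Lower Bound for Deterministic Methods

We show here that some power of τ must appear in (3.1), even if only the primal point is required. The argument rests on a game with levels $1,\dots,k$. Each level has a *height* $h(s)$, initially zero. At move $i$ a player names a level $s_i$, and an opponent answers with a number $a_i\in\{1,A\}$. The heights are then updated simultaneously by

$$(4.1)\qquad h(s)\leftarrow\max\{h(s),\ h(s_i)+a_i\}\quad\text{for all } s\ge s_i$$

Heights are nondecreasing both in $s$ and in time. In the application, $a_i$ measures primal progress at level $s_i$ and above, while $1/a_i$ measures dual progress at level $s_i$ and below.

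**4.1 Proposition** Let $A\ge2$ be an integer, let $J:=16A^2$ and $k:=2^{2^J}$, and let $T$ be a positive multiple of $2^J$. The opponent can ensure that after $T$ moves there is a level $s^*$ with

$$(4.2)\qquad h(s^*)\le2T,\qquad\sum_{i:\ s_i\ge s^*}\frac1{a_i}\le\frac{2T}A$$

**Proof** Divide the moves dyadically into *phases*. The whole game is the phase of order $J$, and a phase of order $j\ge1$ consists of two consecutive phases of order $j-1$. Write $|P|$ for the number of moves in a phase $P$. Each phase starts with an interval $I$ of levels, ends with a subinterval $I'$, and is assigned three numbers $G,E,u$. The whole game starts with $\{1,\dots,k\}$.

In a phase of order 0 the opponent answers $A$ if the named level lies above $I$, and 1 otherwise. We set $I':=I$ and $G=E=u:=|P|$.

In a phase of higher order, the first subphase starts with the lower half of $I$. The second starts with the interval with which the first ends. Let their numbers be $G_1,E_1,u_1$ and $G_2,E_2,u_2$. Let $V$ be $A$ times the number of moves of $P$ whose level lies in $I$ but above the starting interval of the subphase then in progress. Put

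$$\tilde E:=\max\{E_1,E_2\}+V,\qquad\tilde u:=u_1+u_2$$

(a) If $\tilde E\le\tilde u$, the phase *jumps*. Then $I'$ is the upper half of $I$, and $(G,E,u):=(G_1+G_2+\tilde E,\ 0,\ 0)$.

(b) Otherwise $I'$ is the final interval of the second subphase, and $(G,E,u):=(G_1+G_2,\ \tilde E,\ \tilde u)$.

A phase of order $j$ halves its interval at most $2^j-1$ times, so there are enough levels. By induction,

$$(4.3)\qquad G+u\le2|P|,\qquad 0\le u\le E,\qquad u\le|P|$$

Moreover, $u$ counts the moves of $P$ that belong to no jumping phase contained in $P$. Let $s^*$ be any level in the final interval of the game.

We first bound the heights. Write $h(I)$ for the largest height in $I$. We claim that if $h(I)\le B$ at the start of a phase, then at its end

$$(4.4)\qquad h(I')\le B+G,\qquad h(I)\le B+G+E$$

For order 0 this holds because each move raises $h(I)$ by at most 1. For higher order put $Y:=B+G_1+G_2+\max\{E_1,E_2\}$. By induction, the heights in and below the starting interval of a subphase are at most $Y$ while that subphase is in progress. A move at such a level therefore cannot raise any height beyond $Y$. A move above $I$ does not affect $I$. Each remaining move raises $h(I)$ by at most $A$ and is counted in $V$. So at the end

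$$h(I)\le Y+V=B+G_1+G_2+\tilde E$$

This proves (4.4) in case (a), and its second inequality in case (b). The first inequality in case (b) follows by applying the induction hypothesis twice. For the whole game, (4.3) and (4.4) give $h(s^*)\le2T$.

Next we bound $u$. Define $\Sigma:=|P|$ for order 0, and $\Sigma:=\Sigma_1+\Sigma_2+V$ otherwise. The starting intervals of the phases in progress are nested, so each move is counted in at most one $V$. Hence $\Sigma\le(A+1)T$ for the whole game. We claim that a phase of order $j$ satisfies

$$(4.5)\qquad \Sigma\ge E+\frac u4\Big(j-6\log_2\frac{|P|}u\Big)$$

where the last term is zero if $u=0$. This is clear for order 0 and in case (a). In case (b), (4.3) gives

$$E_1+E_2+V\ge E+\min\{u_1,u_2\}$$

If $u=0$, (4.5) follows from the induction hypothesis. If $u>0$, let $r:=\min\{u_1,u_2\}/u$ and let $\mathcal H$ be the binary entropy function. Adding (4.5) for the two subphases gives

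$$\Sigma\ge E+\frac u4\Big(j-6\log_2\frac{|P|}u\Big)+u\Big(r-\frac14+\frac32(1-\mathcal H(r))\Big)$$

The last bracket is nonnegative for $r\ge1/4$. It is also nonnegative for $r<1/4$, because then $\mathcal H(r)<5/6$. This proves (4.5). If the whole game had $u>T/A$, then

$$(A+1)T\ge\frac{T}{4A}(16A^2-6\log_2A)\ge\frac52AT$$

which is false. So $u\le T/A$.

Finally, the lower end of the current interval never decreases. A move answered by 1 lies in or below the current interval. If a phase containing this move jumps, all later intervals lie above the move's level, and so does $s^*$. Hence at most $u\le T/A$ moves have $a_i=1$ and $s_i\ge s^*$. The moves with $a_i=A$ contribute at most $T/A$ to the sum in (4.2). □

We realize the game by smoothing a maximum of affine functions in mutually orthogonal directions. This is the technique that Guzmán and Nemirovski [6] used for problems without functional constraints. Write $w=(\omega,t,y)\in R\times R\times R^{n-2}$ and consider

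$$(4.6)\qquad \min\ t\quad\text{s.t.}\quad g_1(w)\le0,\quad g_2(w):=\omega-2\le0,\quad w\in C:=\{w\mid\|(t,y)\|\le\omega\}$$

where $g_1$ is convex, $\nabla g_1$ is Lipschitz on $R^n$ with constant 1, and $g_1(2,1,0)\le0$. Every such program satisfies (1.4) and (1.5) with

$$x^0=\hat x=(2,1,0),\quad\hat u=(0,3),\quad\mu=1,\quad\Delta=R=7,\quad M=1$$

**4.2 Theorem** There is a constant $c>0$ with the following property. Let ε be sufficiently small and let $n\ge1/\varepsilon$. For every deterministic method that makes at most

$$c\,\varepsilon^{-1/2}\big(\log\log\log(1/\varepsilon)\big)^{1/4}$$

evaluations, there is a program (4.6) on which its output $w$ satisfies $g_1(w)>\varepsilon$ or $f(w)>f^*+\varepsilon$.

**Proof** Let $A$ be the largest integer for which the number $k$ of Proposition 4.1 is at most $\sqrt{\log(1/\varepsilon)}$. Then $A$ has the order $(\log\log\log(1/\varepsilon))^{1/2}$. Let $T$ be the largest multiple of $2^J$ not exceeding $\sqrt{A/(200\varepsilon)}$. It suffices to defeat methods that make fewer than $T/2$ evaluations. By adding evaluations at the output, we may suppose that there are exactly $T/2$ of them and that the last is at the output.

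Define

$$D_s:=\tfrac15(7Ak)^{s-k}\quad(0\le s\le k),\qquad\Lambda_s(t):=5-\frac sk-\frac t{D_s}\quad(1\le s\le k)$$

For small ε we have $D_0\ge\varepsilon^{1/5}$. Let $s(t)$ be the largest index that maximizes $\Lambda_s(t)$. If $s=s(t)\ge2$, then $\Lambda_s(t)\ge\Lambda_{s-1}(t)$ gives

$$(4.7)\qquad t\ge D_{s-1}/k$$

For $s'\le s-2$ it follows that

$$(4.8)\qquad \Lambda_{s'}(t)\le\Lambda_{s-1}(t)+1-\frac{7Ak-1}k\le\Lambda_s(t)-A$$

When the method asks for an evaluation at $(\omega,t,y)$, we make two moves of the game, at the levels $s(t)$ and $\max\{s(t)-1,1\}$. They are answered as in Proposition 4.1. For move $i$, let $h_i$ be the height of $s_i$ just before the move, divided by $2T$. Put

$$d_i:=\frac{a_i}{2T},\qquad\gamma_i:=\sqrt{\varepsilon d_i/2}$$

Note that $h_i+d_i\le A/2$. Choose a unit vector $q_i\in R^{n-2}$ orthogonal to the earlier $q_j$ and to the $y$-parts of all points asked so far, including the present one. Define the affine function

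$$\ell_i(w):=\varepsilon(\Lambda_{s_i}(t)-h_i)-\gamma_i\,q_iy$$

Its slope in $t$ is negative and at most $\varepsilon^{4/5}$ in magnitude. For small ε we have $\gamma_i\ge\sqrt{\varepsilon/(4T)}\ge\varepsilon^{4/5}$.

We report to the method the value and gradient of the Moreau envelope

$$(4.9)\qquad \min_{w'}\ \max_i\ell_i(w')+\tfrac12\|w'-w\|^2$$

formed with the functions $\ell_i$ defined so far. Let $g_1$ be (4.9) formed with all $T$ functions. It is convex, its gradient is Lipschitz with constant 1, and

$$(4.10)\qquad \max_i(\ell_i-\gamma_i^2)\le g_1\le\max_i\ell_i$$

We check that the reports agree with $g_1$. At an evaluation point $w$, the minimizer in (4.9) is $w-\zeta$. Here ζ is the reported gradient, which is a convex combination of the existing $\nabla\ell_i$. For either of the two moves $i$ just made, orthogonality gives

$$\ell_i(w-\zeta)\ge\ell_i(w)-2\gamma_i^2=\varepsilon(\Lambda_{s_i}(t)-h_i-d_i)$$

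For any later move $j$ we have $\zeta\nabla\ell_j\ge0$, so

$$\ell_j(w-\zeta)\le\ell_j(w)=\varepsilon(\Lambda_{s_j}(t)-h_j)$$

There are three cases.

- If $s_j\ge s(t)$, compare with the move $i$ at $s(t)$. Then $\Lambda_{s_j}(t)\le\Lambda_{s_i}(t)$, and $h_j\ge h_i+d_i$ by (4.1).
- If $s_j=s(t)-1$, compare in the same way with the move at $s(t)-1$.
- If $s_j\le s(t)-2$, compare with the move at $s(t)$, using (4.8) and $h_i+d_i\le A/2$.

In each case $\ell_j(w-\zeta)\le\ell_i(w-\zeta)$. The later functions thus leave the maximum unchanged at $w-\zeta$, and they cannot decrease it elsewhere. So the minimizer, the value and the gradient in (4.9) are unchanged.

At $t=1=5D_k$ every $\Lambda_s$ is negative. Hence $g_1(2,1,0)\le0$, and we have a program of the form (4.6). Let $s^*$ satisfy (4.2), and put

$$t^*:=5D_{s^*-1},\qquad y^*:=\sum_{i:\ s_i\ge s^*}\frac{5\varepsilon}{\gamma_i}\,q_i$$

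Then

$$\|y^*\|^2=100\,\varepsilon T\sum_{i:\ s_i\ge s^*}\frac1{a_i}\le\frac{200\,\varepsilon T^2}A\le1$$

so $(2,t^*,y^*)\in C$. At this point every $\ell_i$ is nonpositive. For $s_i<s^*$ the reason is $\Lambda_{s_i}(t^*)\le0$, and for $s_i\ge s^*$ it is $\gamma_iq_iy^*=5\varepsilon$. By (4.10) the point is feasible, and $f^*\le5D_{s^*-1}$.

Suppose that the output $w=(\omega,t,y)$ has $t\le f^*+\varepsilon$. Then $t\le6D_{s^*-1}<D_{s^*}/k$. By (4.7), $s(t)\le s^*$. Also $\Lambda_{s(t)}(t)\ge\Lambda_{s^*}(t)\ge3$. Let $i$ be the move made at $s(t)$ for the last evaluation. By (4.2), $h_i+d_i\le1$. Therefore (4.10) gives

$$g_1(w)\ge\varepsilon(3-h_i-d_i)\ge2\varepsilon\qquad\square$$

**4.3 Remark** For the class (4.6) in high dimension, the least worst-case number of evaluations of a deterministic method thus lies between constant multiples of $\varepsilon^{-1/2}\tau^{1/4}$ and $\varepsilon^{-1/2}\tau\log\tau$. We do not claim the lower bound for randomized methods, or for the particular cone $R^n_+$.

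## Appendix

The following result is the accumulative regularization technique of [1,8]. We include a proof because we need it under the inexact condition (1.5). We write $\mathcal N_S(x)$ for the normal cone of $S$ at $x$, and Π for the projection onto $S$.

**A.1 Theorem** There is an absolute constant $c_1\ge1$ with the following property. Let $S$ be nonempty, compact and convex, with diameter at most $D$. Let ψ be differentiable and convex, and let

$$\|\nabla\psi(x)-\nabla\psi(y)\|\le M\|x-y\|+\delta\quad\text{on } S,\qquad0<\delta\le MD$$

Then $O(\sqrt{MD/\delta})$ evaluations of $\nabla\psi$ give a point $x\in S$ such that $\nabla\psi(x)+\mathcal N_S(x)$ contains a vector ξ with $\|\xi\|\le c_1\delta$.

**Proof** Let $\sigma_j:=4^j\delta/D$, and let $k\ge1$ be the least index with $\sigma_k\ge M$. Then $\sigma_k\le4M$. Starting from any $x_0\in S$, we shall compute $x_1,\dots,x_k\in S$. Put

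$$\psi_j(w):=\psi(w)+\sum_{i=1}^j\frac{\sigma_i}2\|w-x_{i-1}\|^2$$

Let $y_j$ minimize $\psi_j$ on $S$, and let $d_j:=\|x_j-y_j\|$. Comparing $\psi_j(y_j)$ with $\psi_j(y_{j-1})$ gives

$$(A.1)\qquad\|y_j-x_{j-1}\|\le d_{j-1}$$

On $S$, the function $\psi_j$ exceeds its linearization at distance $r$ by at most $4Mr^2+\delta^2/(2M)$. To compute $x_j$, start from $w_0=z_0=x_{j-1}$ and use the accelerated iteration

$$\theta_i:=\frac2{i+2},\qquad z_{i+1}:=\Pi\Big(z_i-\frac{\nabla\psi_j((1-\theta_i)w_i+\theta_iz_i)}{8M\theta_i}\Big),\qquad w_{i+1}:=(1-\theta_i)w_i+\theta_iz_{i+1}$$

By convexity and the optimality condition for the projection, the errors $E_i:=\psi_j(w_i)-\psi_j(y_j)$ satisfy

$$E_{i+1}\le(1-\theta_i)E_i+4M\theta_i^2\big(\|z_i-y_j\|^2-\|z_{i+1}-y_j\|^2\big)+\frac{\delta^2}{2M}$$

Divide by $\theta_i^2$ and sum. With (A.1) this gives

$$E_N\le\frac{16Md_{j-1}^2}{N^2}+\frac{N\delta^2}{2M}$$

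Take $N:=\lceil46\sqrt{M/\sigma_j}\,\rceil$ and $x_j:=w_N$. Summed over $j$, the number of evaluations is $O(\sqrt{MD/\delta})$. Strong convexity gives $\sigma_jd_j^2/2\le E_N$, so

$$\sigma_jd_j\le\tfrac12\sigma_{j-1}d_{j-1}+O\big(\delta(\sigma_j/M)^{1/4}\big)$$

Since $\sigma_0d_0\le\delta$, we obtain

$$(A.2)\qquad\sum_{j=0}^k\sigma_jd_j=O(\delta)$$

The vector $\zeta:=\sum_{i=1}^k\sigma_i(x_{i-1}-y_k)$ belongs to $\nabla\psi(y_k)+\mathcal N_S(y_k)$. By (A.1), $\|x_{i-1}-y_k\|\le2\sum_{j\ge i-1}d_j$. So (A.2) gives $\|\zeta\|=O(\delta)$, and it also gives $d_k=O(\delta/M)$.

Finally let $x:=\Pi(x_k-\nabla\psi(x_k)/M)$. We have $y_k=\Pi(y_k-(\nabla\psi(y_k)-\zeta)/M)$, and Π is nonexpansive. Hence $\|x-y_k\|$ and $\|x-x_k\|$ are $O(\delta/M)$. The vector

$$\xi:=\nabla\psi(x)-\nabla\psi(x_k)+M(x_k-x)$$

lies in $\nabla\psi(x)+\mathcal N_S(x)$ and has norm $O(\delta)$. □
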